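# Tensor Programs by Change of Measure: A Short Proof of the Netsor Master Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide random networks converge to Gaussian processes even when they reuse their weights. This follows from the Netsor Master Theorem of Yang (2019), which gives almost sure convergence, allows singular covariances, and asks of the nonlinearities only measurability and a growth bound. We give a short proof of the theorem in this generality. A program is a sequence of adaptive queries to one Gaussian matrix. After a fixed linear change of coordinates, its output and a matrix of independent Gaussians are related by an explicit likelihood ratio of size $e^{o(n)}$, so Hoeffding's inequality for independent rows determines the limit. The argument also applies to parametrized nonlinearities, where we show that the original rank hypothesis needs a correction.

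## 1 Introduction

The Gaussian process limit of wide random networks was found by Neal [4] for one hidden layer and later extended to deep fully connected networks [5, 6]. Yang [1] handled recurrent and other weight-sharing architectures by writing them in a small language, Netsor, and proving one law of large numbers for all of its programs.

This Master Theorem places no regularity on the nonlinearities. Later approaches give rates or allow non-Gaussian weights, but they assume Lipschitz or smooth functions [7, 8, 9, 10]. The proofs we know for arbitrary measurable functions [1, 3] follow the conditional law of each new vector through an intricate induction. Yet the conclusion is the one that independent Gaussian rows would give. This suggests a question:

> *Can the Master Theorem be deduced directly from the case of independent rows?*

**Our Contributions.** We show that it can. We prove the Master Theorem [1, Theorem 5.4] with its hypotheses and conclusion unchanged (Theorem 5.2 below). The tools are Gram–Schmidt, an affine substitution in a Gaussian integral, and Hoeffding's inequality. As a supplement, we give a counterexample to the parametrized version stated in [1, Appendix C] and prove a corrected one.

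**Relation of This Paper with [1].** The language, the theorem and its Gaussian process corollary are Yang's. So is the observation that singular covariances can be handled by showing that rows avoid null sets. What we add is a different proof, in which null-set avoidance and convergence of averages follow from a single likelihood ratio estimate. No result of [1] is assumed.

## 2 Matrices with Gaussian-Typical Rows

We first name the property that we will prove.

**Notation.** Random objects depend on the width $n$, which we suppress. They live on one probability space, with arbitrary dependence between different widths. *Eventually* means "almost surely, for all sufficiently large $n$." A matrix is *standard Gaussian* if its entries are i.i.d. $\mathcal N(0,1)$. We write $X_\alpha$ for row $\alpha$ of $X$, and $\|\cdot\|$ for the Euclidean or Frobenius norm.

**Definition 2.1.** A Borel function $\psi:\mathbb R^m\to\mathbb R$ is *controlled* if $|\psi(x)|\le e^{C(1+\|x\|^p)}$ for some $C>0$ and $0<p<2$.

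Controlled functions are closed under sums, products and affine substitutions. They have all moments under every Gaussian law.

**Definition 2.2.** Let $\gamma$ be a possibly singular Gaussian law on $\mathbb R^m$. A sequence of random $n\times m$ matrices $X$ is *$\gamma$-typical* if:

- **(T1)** for each controlled $\psi$, we have $\frac1n\sum_\alpha\psi(X_\alpha)\to\int\psi\,d\gamma$ almost surely;
- **(T2)** for each Borel set $S$ with $\gamma(S)=0$, eventually no row of $X$ lies in $S$.

Applying a fixed affine map to the rows of a typical sequence gives a sequence typical for the image law. A sequence that is eventually equal to a typical one is typical.

## 3 Recap: The Conditioning Proof

The proof in [1, Appendices G–H] conditions each product $Wh$ on all earlier uses of $W$. The conditional mean and variance involve the pseudoinverse of a random Gram matrix. To pass to the limit, that proof maintains a "core set" of vectors and derives zero stability and rank stability from it. It then splits the error into three terms, treated by conditional moment bounds, Gaussian smoothing estimates and the induction hypothesis.

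For Lipschitz functions one can instead couple the program to a nearby Gaussian matrix. That is not enough here, since a Borel function need not take nearby values at nearby points. For example, if $\xi$ is a standard Gaussian vector, the matrices $[\xi\mid\xi]$ and $[\xi\mid(1+\frac1n)\xi]$ are very close, but $\mathbb 1\{x\ne y\}$ has row averages $0$ and $1$ on them. We therefore compare *laws*, which requires no continuity.

## 4 Netsor Programs and Adaptive Queries

**Definition 4.1.** A *Netsor program* has input matrices $W_1,\dots,W_L\in\mathbb R^{n\times n}$ and a list of vectors $g^1,\dots,g^M\in\mathbb R^n$, called G-vars. The list begins with the input vectors. Each later vector is formed by one of two rules.

- **LinComb:** $g^j=\sum_{i<j}a_{ji}g^i$, with constant coefficients.
- **MatMul:** $g^j=W_l\,\phi^j(g^1,\dots,g^{j-1})$ for some $l$, where $\phi^j:\mathbb R^{j-1}\to\mathbb R$ is applied coordinatewise.

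This is the language of [1], with each Nonlin line written inside the MatMul that uses it. A matrix may be reused, and $\phi^j$ may be a coordinate projection.

We will view every program as an instance of the following simpler object.

**Definition 4.2.** Let $A$ be an $n\times N$ standard Gaussian matrix. The columns of $U=[u^1\mid\dots\mid u^m]\in\mathbb R^{N\times m}$ are *adaptive queries* to $A$ if each $u^j$ is a Borel function of $Au^1,\dots,Au^{j-1}$. In particular, $u^1$ is deterministic. These functions and $N$ may depend on $n$, while $m$ is fixed.

## 5 The Master Theorem and the GP Kernel

**Assumption 5.1.** The entries of $W_l$ are i.i.d. $\mathcal N(0,\sigma_l^2/n)$. The rows of the matrix of input vectors are i.i.d. $\mathcal N(\mu^{\rm in},\Sigma^{\rm in})$, where $\Sigma^{\rm in}$ may be singular. All these matrices are independent.

Define $Z=(Z^1,\dots,Z^M)\sim\mathcal N(\mu,\Sigma)$ recursively. Put $\mu_j=\mu^{\rm in}_j$ for an input and $\mu_j=0$ for a MatMul. When neither $g^i$ nor $g^j$ is a LinComb, put

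$$
\Sigma_{ij}=\begin{cases}
\Sigma^{\rm in}_{ij}&\text{if both are inputs},\\
\sigma_l^2\,\mathbb E\,\phi^i(Z)\phi^j(Z)&\text{if both are MatMuls with the same matrix }W_l,\\
0&\text{otherwise}.
\end{cases}\tag{1}
$$

Extend $\mu$ linearly and $\Sigma$ bilinearly to LinComb lines. Here and below, a function ignores coordinates beyond its own arguments, so (1) refers only to earlier entries of $\mu$ and $\Sigma$.

**Theorem 5.2 (Netsor Master Theorem [1]).** *Under Assumption 5.1, suppose every $\phi^j$ is controlled. Then $G=[g^1\mid\dots\mid g^M]$ is $\mathcal N(\mu,\Sigma)$-typical. In particular, for every controlled $\psi$,*

$$
\frac1n\sum_{\alpha=1}^n\psi(g^1_\alpha,\dots,g^M_\alpha)\xrightarrow{\rm a.s.}\mathbb E\,\psi(Z).
$$

We derive this from a statement that does not mention programs.

**Proposition 5.3.** *Let $U$ be a matrix of adaptive queries to $A$, and let $\Sigma$ be a deterministic $m\times m$ matrix. Suppose that*

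- **(Q1)** *$U^\top U\to\Sigma$ almost surely;*
- **(Q2)** *for each $c\in\ker\Sigma$, eventually $Uc=0$.*

*Then $AU$ is $\mathcal N(0,\Sigma)$-typical.*

The two statements fit together directly. Properties (T1) and (T2) for the first $m-1$ G-vars give (Q1) and (Q2), respectively, for the first $m$.

**Corollary 5.4 (GP kernel [1]).** *In the setting of Theorem 5.2, let $y^i=\psi^i(g^1,\dots,g^M)$ for controlled $\psi^1,\dots,\psi^k$. Let $v\sim\mathcal N(0,\sigma_v^2I_n)$ be independent of these vectors. Then $(v^\top y^i/\sqrt n)_{i\le k}$ converges in distribution to $\mathcal N(0,K)$, where $K_{ij}=\sigma_v^2\,\mathbb E\,\psi^i(Z)\psi^j(Z)$.*

*Proof.* Given the $y^i$, the output is a centered Gaussian with covariance $\hat K_{ij}=\sigma_v^2\,y^i\cdot y^j/n$. Theorem 5.2 gives $\hat K\to K$ almost surely. By bounded convergence, the characteristic function $\mathbb E\,e^{-t^\top\hat Kt/2}$ tends to $e^{-t^\top Kt/2}$. ∎

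**A Guide to the Appendix.** Appendices B and C contain the entire proof of Proposition 5.3 and Theorem 5.2. Appendices A and D state and prove the extension to parametrized nonlinearities, which layer normalization and attention require. The main proof does not depend on them.

## 6 Related Works

**Tensor Programs.** The framework originates in [2]. The core-set argument of [1] is extended to transposed matrices in [3]. Golikov and Yang [7] treat non-Gaussian weights with smooth nonlinearities. Agazzi, Mosig García and Trevisan [8] obtain Wasserstein rates for Lipschitz Netsor programs, by reducing to nondegenerate programs and coupling conditional laws. Backward passes are added in [9]. The results in [7, 8, 9] do not cover the measurable functions of Theorem 5.2.

**Adaptive Gaussian Queries.** Lemma B.2 is a known, elementary form of the Gaussian conditioning of Bolthausen [11] and Bayati and Montanari [12]. Versions with orthonormalized queries are used for simulation [13] and for query lower bounds [14]. The closest use to ours is that of Reeves [10], who builds a Gram–Schmidt coupling for first-order methods and controls its Euclidean error under Lipschitz assumptions. Merging several matrices into one is also a familiar device in message passing [15].

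**Change of Measure in Disordered Systems.** Comparing a weight-averaged law with a product law is the method of Ben Arous and Guionnet [16]. Moynot and Samuelides [17] applied it to recurrent networks; see also the review [18]. There, additive noise supplies a Girsanov density, and convergence comes from a large deviation principle. We borrow the comparison, along with the standard principle that a subexponential likelihood ratio cannot offset an exponentially small probability. Our reference law is the limiting Gaussian itself, so neither added noise nor a large deviation principle is needed.

## 7 Conclusion

The Netsor Master Theorem reduces to the case of independent rows through one likelihood ratio. The proof needs no pseudoinverse limits, conditional moment expansions or smoothing estimates, and singular covariances cost only a fixed triangular change of basis. Like the theorem, the argument is stated for equal widths and does not address transposed matrices.

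## References

[1] G. Yang. Tensor Programs I: Wide feedforward or recurrent neural networks of any architecture are Gaussian processes. NeurIPS, 2019. arXiv:1910.12478.

[2] G. Yang. Scaling limits of wide neural networks with weight sharing. arXiv:1902.04760, 2019.

[3] G. Yang. Tensor Programs III: Neural matrix laws. arXiv:2009.10685, 2020.

[4] R. M. Neal. *Bayesian Learning for Neural Networks.* PhD thesis, University of Toronto, 1995.

[5] J. Lee, Y. Bahri, R. Novak, S. Schoenholz, J. Pennington and J. Sohl-Dickstein. Deep neural networks as Gaussian processes. ICLR, 2018.

[6] A. Matthews, J. Hron, M. Rowland, R. Turner and Z. Ghahramani. Gaussian process behaviour in wide deep neural networks. ICLR, 2018.

[7] E. Golikov and G. Yang. Non-Gaussian tensor programs. NeurIPS, 2022.

[8] A. Agazzi, E. Mosig García and D. Trevisan. Quantitative Gaussian-process limits of tensor programs. arXiv:2607.06290, 2026.

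[9] E. Mosig García. Quantitative limits of tensor programs for backward passes and gradient descent. arXiv:2612.37191, 2026.

[10] G. Reeves. Dimension-free bounds for generalized first-order methods via Gaussian coupling. arXiv:2508.10782, 2025.

[11] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. arXiv:1201.2891, 2012.

[12] M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory* 57, 2011.

[13] Y. M. Lu. Householder Dice: A matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. *IEEE Trans. Inform. Theory* 67, 2021.

[14] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. arXiv:1911.02212, 2019.

[15] C. Gerbelot and R. Berthier. Graph-based approximate message passing iterations. *Information and Inference* 12, 2023.

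[16] G. Ben Arous and A. Guionnet. Large deviations for Langevin spin glass dynamics. *Probab. Theory Related Fields* 102, 1995.

[17] O. Moynot and M. Samuelides. Large deviations and mean-field theory for asymmetric random recurrent neural networks. *Probab. Theory Related Fields* 123, 2002.

[18] M. Samuelides and B. Cessac. Random recurrent neural networks dynamics. arXiv:math-ph/0612022, 2006.

[19] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

## A Netsor⁺ Master Theorem

In a Netsor⁺ program, a MatMul line has the form $g^j=W_lh^j$ with $h^j=\phi^j(g^1,\dots,g^{j-1};\Theta^j)$. The parameter vector $\Theta^j$ is a Borel function of $n$ and the earlier G-vars.

Following [1], call a Borel function $\phi$ *parameter-controlled* at $\mathring\Theta$ if $\phi(\cdot;\mathring\Theta)$ is controlled and

$$
|\phi(z;\Theta)-\phi(z;\mathring\Theta)|\le\omega(\Theta)\,\bar\phi(z),\tag{2}
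$$

where $\bar\phi$ is controlled and $\omega$ is $[0,\infty]$-valued, continuous at $\mathring\Theta$, and zero there.

**Theorem A.1.** *Under Assumption 5.1, suppose that each $\Theta^j$ converges almost surely to a constant $\mathring\Theta^j$ at which $\phi^j$ is parameter-controlled. Define $Z$ using the functions $\phi^j(\cdot;\mathring\Theta^j)$. Let $\Theta$ converge almost surely to a constant $\mathring\Theta$ at which $\psi$ is parameter-controlled. Then*

$$
\frac1n\sum_\alpha\psi(G_\alpha;\Theta)\xrightarrow{\rm a.s.}\mathbb E\,\psi(Z;\mathring\Theta)
$$

*under either of the following conditions.*

*(a) For each $W_l$, every almost sure relation $\sum_jc_j\phi^j(Z;\mathring\Theta^j)=0$ among the lines using $W_l$ also holds eventually at finite width: $\sum_jc_jh^j=0$.*

*(b) The functions $\phi^j(\cdot;\mathring\Theta^j)$ and $\psi(\cdot;\mathring\Theta)$ are almost surely continuous at $Z$.*

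Condition (a) is automatic when the limiting Gram matrices have full rank. For pseudo-Lipschitz functions, a result of type (b) appears in [3, Appendix E]. Corollary 5.4 extends to both cases with the same proof.

**Remark A.2 (Rank stability is not sufficient).** In place of (a), the statement in [1, Appendix C] assumes only that each family of vectors multiplied by $W_l$ eventually has the rank of its limiting Gram matrix. Take a standard Gaussian input $x$, let $\theta=1+1/n$, and set

$$
g=Wx,\qquad g'=W(\theta x).
$$

The function $(x;\theta)\mapsto\theta x$ is parameter-controlled at $1$. Each nonempty subfamily of $\{x,\theta x\}$ has rank one, at finite width and in the limit. But $g'=\theta g$, so the average of $\mathbb 1\{g_\alpha\ne g'_\alpha\}$ is almost surely $1$. The predicted limit is $0$, because the two limiting Gaussians coincide. This example needs a parameter and does not affect Theorem 5.2.

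## B Theoretical Tools

### B.1 Probability Facts

**Fact B.1.** Let $\Xi$ be an $n\times m$ standard Gaussian matrix, and put $\Delta=\frac1n\sum_\alpha\psi(\Xi_\alpha)-\mathbb E\,\psi(\Xi_1)$.

1. If $\psi$ is controlled, then $\Delta\to0$ almost surely. Indeed, $\mathbb E\Delta^4=O(n^{-2})$ is summable.
2. If $\psi$ is Borel and $|\psi|\le t$, then $\Pr(|\Delta|>\varepsilon)\le2e^{-n\varepsilon^2/(2t^2)}$. This is Hoeffding's inequality [19].

### B.2 Orthonormalizing the Queries

**Lemma B.2.** *Let $U$ be a matrix of adaptive queries to $A$, with $N\ge m$. Then $AU=\Xi R$, where*

- *$\Xi=[\xi^1\mid\dots\mid\xi^m]$ is standard Gaussian;*
- *$R$ is upper triangular with nonnegative diagonal, and $R^\top R=U^\top U$;*
- *column $j$ of $R$ is a Borel function of $\xi^1,\dots,\xi^{j-1}$.*

*Proof.* Gram–Schmidt gives $U=QR$, where $Q$ has orthonormal columns $q^1,\dots,q^m$. If $u^j$ lies in the span of $q^1,\dots,q^{j-1}$, set $R_{jj}=0$ and obtain $q^j$ from the first coordinate vector outside that span. Put $\Xi=AQ$. Since $Au^i=\sum_{k\le i}R_{ki}\xi^k$, induction shows that $u^j$, $q^j$ and column $j$ of $R$ are functions of $\xi^1,\dots,\xi^{j-1}$.

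Let $P_j$ project onto the orthogonal complement of $q^1,\dots,q^j$, and let $\tilde A$ be an independent copy of $A$. We claim that, given $\xi^1,\dots,\xi^j$, the matrix $AP_j$ has the law of $\tilde AP_j$. This is trivial for $j=0$. Assume it for $j-1$, and condition on $\xi^1,\dots,\xi^{j-1}$. Then $q^j$ and $P_j$ are fixed, and

$$
(\xi^j,\,AP_j)=(AP_{j-1}q^j,\,AP_{j-1}P_j)\overset{\rm d}{=}(\tilde Aq^j,\,\tilde AP_j).
$$

The two Gaussian components on the right are independent because $P_jq^j=0$, and the first is $\mathcal N(0,I_n)$. This proves the claim for $j$. It also shows that $\xi^j$ is standard Gaussian and independent of its predecessors. ∎

### B.3 Change of Measure

**Lemma B.3.** *In Lemma B.2, write $X=\Xi R$ and suppose $R\to I$ almost surely. Let $B_n\subseteq\mathbb R^{n\times m}$ be Borel sets with $\Pr(\Xi\in B_n)\le2e^{-\kappa n}$ for some $\kappa>0$. Then eventually $X\notin B_n$.*

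*Proof.* Let $x^j$ be the columns of $X$, and define

$$
\Lambda=\prod_{j=1}^mR_{jj}^{\,n}\,e^{(\|\xi^j\|^2-\|x^j\|^2)/2}.
$$

For fixed $a\in\mathbb R^n$ and $r\ge0$, a Borel function $f\ge0$, and $\xi\sim\mathcal N(0,I_n)$,

$$
\mathbb E\Big[r^ne^{(\|\xi\|^2-\|a+r\xi\|^2)/2}f(a+r\xi)\Big]\le\mathbb Ef(\xi).\tag{3}
$$

For $r>0$, the substitution $x=a+r\xi$ gives equality. For $r=0$, the left side vanishes.

Given $\xi^1,\dots,\xi^{j-1}$, we have $x^j=a+R_{jj}\xi^j$, with $a$, $R_{jj}$, the earlier columns of $X$ and the earlier factors of $\Lambda$ all fixed. Apply (3) conditionally for $j=m,m-1,\dots,1$. Each application removes one factor of $\Lambda$ and replaces $x^j$ by an independent standard Gaussian vector. Hence

$$
\mathbb E\big[\Lambda\,\mathbb 1\{X\in B_n\}\big]\le\Pr(\Xi\in B_n)\le2e^{-\kappa n}.
$$

The series $\sum_ne^{\kappa n/2}\Lambda\,\mathbb 1\{X\in B_n\}$ therefore has finite mean, so it converges almost surely. On the other hand, $R\to I$ and $\Xi^\top\Xi/n\to I$ almost surely, so

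$$
\frac1n\log\Lambda=\log\det R+\frac12\operatorname{tr}\Big[(I-RR^\top)\frac{\Xi^\top\Xi}{n}\Big]\xrightarrow{\rm a.s.}0.
$$

Thus $e^{\kappa n/2}\Lambda\to\infty$, and only finitely many indicators in the series can be nonzero. ∎

## C Proof of Netsor Master Theorem

### C.1 Proof of Proposition 5.3

**The case $\Sigma=I$.** Condition (Q1) forces $N\ge m$ for large $n$, so we may write $X=AU=\Xi R$ by Lemma B.2. Almost surely $R^\top R\to I$. Then $R$ is bounded, and each of its limit points is orthogonal and upper triangular with nonnegative diagonal. Hence $R\to I$, and Lemma B.3 applies.

For (T2), let $B_n$ be the set of matrices with a row in the null set $S$. Then $\Pr(\Xi\in B_n)=0$, so eventually $X\notin B_n$.

For (T1) with bounded $\psi$, let $B_n$ be the set of matrices whose row average of $\psi$ differs from $\mathbb E\,\psi(\Xi_1)$ by more than $\varepsilon$. By Hoeffding's inequality and Lemma B.3, eventually $X\notin B_n$. Let $\varepsilon\to0$ along a sequence.

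For controlled $\psi$, let $\psi_t$ be $\psi$ clipped to $[-t,t]$, so that $|\psi-\psi_t|\le\psi^2/t$. Eventually $\|X_\alpha\|\le2\|\Xi_\alpha\|$ for all $\alpha$. Then $\psi(X_\alpha)^2\le\Psi(\Xi_\alpha)$, where $\Psi(z)=e^{2C(1+\|2z\|^p)}$ is controlled. The bounded case and Fact B.1 give, almost surely,

$$
\limsup_n\Big|\frac1n\sum_\alpha\psi(X_\alpha)-\mathbb E\,\psi(\Xi_1)\Big|\le\frac{2\,\mathbb E\,\Psi(\Xi_1)}{t}.\tag{4}
$$

Letting $t\to\infty$ through the integers proves (T1).

**General $\Sigma$.** Apply Gram–Schmidt to the coordinate basis of $\mathbb R^m$ for the semidefinite form $c^\top\Sigma c'$, leaving vectors of length zero unnormalized. This gives a deterministic, invertible, upper triangular $T$ such that $T^\top\Sigma T$ is diagonal with entries $0$ and $1$. The columns of $UT$ are again adaptive queries, since the first $j$ columns of $AU$ and of $AUT$ determine each other. They satisfy (Q1) and (Q2) for $T^\top\Sigma T$. As linear maps preserve typicality, we may assume that $\Sigma$ itself has this diagonal form.

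By (Q2), the queries $u^j$ with $\Sigma_{jj}=0$ eventually vanish. Replace the rules for these queries by the constant $0$, and keep the other rules. Whenever the original queries in question all vanish, the two runs agree step by step. So the runs are eventually equal. Deleting the identically zero queries leaves the case $\Sigma=I$, or no queries at all. Reinserting the zero columns is a linear map, so typicality is preserved. ∎

### C.2 Setup: A Program Queries a Single Matrix

Let $d=\operatorname{rank}\Sigma^{\rm in}$, and factor $\Sigma^{\rm in}_{ij}=b^i\cdot b^j$ with $b^j\in\mathbb R^d$. The input vectors can then be written as $g^j=\mu_j\mathbf 1+A_0b^j$, where $A_0$ is an $n\times d$ standard Gaussian matrix determined by them. Write $W_l=\sigma_lA_l/\sqrt n$. The matrix

$$
A=[A_0\mid A_1\mid\dots\mid A_L]
$$

is standard Gaussian. Attach to every G-var $g^j$ a vector $b^j\in\mathbb R^d$ and controlled functions $f^j_1,\dots,f^j_L$ on $\mathbb R^{j-1}$ as follows.

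- For an input, $b^j$ is as above and $f^j=0$.
- For a MatMul with $W_l$, take $b^j=0$, $f^j_l=\sigma_l\phi^j$, and $f^j_k=0$ for $k\ne l$.
- For a LinComb, take $(b^j,f^j)=\sum_{i<j}a_{ji}(b^i,f^i)$.

In all three cases,

$$
g^j=\mu_j\mathbf 1+Au^j,\qquad
u^j=\Big(b^j,\ \tfrac1{\sqrt n}f^j_1(g^1,\dots,g^{j-1}),\ \dots,\ \tfrac1{\sqrt n}f^j_L(g^1,\dots,g^{j-1})\Big).\tag{5}
$$

Thus the $u^j$ are adaptive queries to $A$. Define the positive semidefinite matrix $\Gamma(z)$ by $\Gamma_{ij}(z)=b^i\cdot b^j+\sum_lf^i_l(z)f^j_l(z)$. Then

$$
u^i\cdot u^j=\frac1n\sum_\alpha\Gamma_{ij}(G_\alpha),\qquad\Sigma_{ij}=\mathbb E\,\Gamma_{ij}(Z).\tag{6}
$$

The first identity follows from (5). The second is (1) when neither line is a LinComb, and both of its sides extend bilinearly.

### C.3 Induction

We show that $[g^1\mid\dots\mid g^m]$ is typical for the law of $(Z^1,\dots,Z^m)$. There is nothing to prove for $m=0$.

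Assume the claim for $m-1$. Put $U=[u^1\mid\dots\mid u^m]$, and restrict $\Gamma$ and $\Sigma$ to indices at most $m$. The entries of $\Gamma$ are controlled functions of the first $m-1$ coordinates only. So (T1) and (6) give (Q1).

If $\Sigma c=0$, the nonnegative variable $c^\top\Gamma(Z)c$ has mean zero and hence vanishes almost surely. By (T2), eventually

$$
\|Uc\|^2=\frac1n\sum_\alpha c^\top\Gamma(G_\alpha)\,c=0.
$$

This is (Q2). Proposition 5.3 and (5) give the claim for $m$. Taking $m=M$ proves Theorem 5.2. ∎

## D Proof of Netsor⁺ Master Theorem

Define $U$ by (5) with the actual parameters. Let $\mathring U$ be the same expression, evaluated on the same G-vars, with the parameters replaced by their limits. Define $\Gamma$ with the limiting parameters, so that (6) holds for $\mathring U$. We may enlarge each $\bar\phi$ in (2) to be continuous.

We induct as in Appendix C.3. In case (a), the induction hypothesis is typicality. In case (b), it is (T1) for controlled functions that are almost surely continuous at $Z$.

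**Fluctuation of the parameters.** For a constant $C'$ depending only on the program, (2) and the induction hypothesis give

$$
\|U-\mathring U\|^2\le C'\sum_j\omega^j(\Theta^j)^2\,\frac1n\sum_\alpha\bar\phi^j(G_\alpha)^2\xrightarrow{\rm a.s.}0,
$$

where $j\le m$ runs over the MatMul lines. The hypothesis also gives $\mathring U^\top\mathring U\to\Sigma$. Hence (Q1) holds in both cases.

**Case (a).** If $\Sigma c=0$, then $\sum_jc_jb^j=0$, and $\sum_jc_jf^j_l(Z)=0$ almost surely for each $l$, at the limiting parameters. By (a), every block of $Uc$ eventually vanishes. This is (Q2), and Proposition 5.3 completes the step.

**Case (b).** Append independent columns to $A$ and zero rows to $U$ so that $N\ge m$, and write $AU=\Xi R$. Apply Fact B.1 to a countable convergence-determining family of bounded continuous functions. It follows that, almost surely, the empirical law of the rows of $\Xi$ converges weakly to $\mathcal N(0,I)$.

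Since $R^\top R\to\Sigma$, the sequence $R$ is bounded. Along any subsequence with $R\to R_*$, the empirical law of the rows of $\Xi R$ converges weakly to $\mathcal N(0,R_*^\top R_*)=\mathcal N(0,\Sigma)$. So the whole sequence has this limit. After adding the means, this proves the step for bounded functions that are almost surely continuous at $Z$. The clipping argument of (4) extends it to controlled ones, using $\|R\|_{\rm op}\le1+\|\Sigma\|_{\rm op}^{1/2}$ eventually.

**The test function.** In either case, (2) bounds the effect of replacing $\Theta$ by $\mathring\Theta$ in the final average by $\omega(\Theta)\,\frac1n\sum_\alpha\bar\psi(G_\alpha)$, which tends to zero almost surely. This proves Theorem A.1. ∎

Step $m$ uses only the convergence of parameters computed from $g^1,\dots,g^{m-1}$. If these parameters are empirical averages of the kind in Theorem A.1, or continuous functions of such averages, the induction itself supplies their convergence.
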